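# A Short Proof of Ergodicity for Stochastic Gradient Langevin Dynamics with Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Becker state that stochastic gradient Langevin dynamics with variance reduction visits a prescribed ball within an explicit time horizon. We replace their recurrence and reachability arguments by one drift inequality for an explicit Lyapunov function. The printed theorem is false when read literally. We show by counterexamples which corrections it needs, and prove the corrected theorem with a smaller horizon, whose dependence on the radius is optimal in dimension at least three. The same calculation gives corrected versions of their two results on stationary points.

## I. Introduction

This paper concerns *stochastic gradient Langevin dynamics with variance reduction* (SGLD-VR), applied to
$$\text{minimize } f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$
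The main theorem of Huang and Becker [1, Theorem 2] is an ergodicity property: with probability $1-p$, the iterates come within $\varepsilon$ of a target $s$ before an explicit horizon $T$.

That statement cannot be proved word for word. It needs three corrections, each of which is shown to be necessary in Section II-D.

1. The stepsizes $\eta_0t^{-\nu}$ must have infinite sum. Of the range $\nu\ge1$ allowed in [1], this leaves $\nu=1$. The stepsize batches of [1, Lemma 7] already require this.
2. The horizon must count stepsize batches, as it does in the proof in [1], rather than iterations.
3. Smoothness must be assumed of the components $f_i$, as the variance bound [1, Lemma 4] already requires.

Also, the constant hidden in the horizon must be allowed to depend on the fixed parameters and on a lower bound for $\|s\|$. Under this reading we prove the whole theorem, using no lemma of [1].

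### A. Prior art

*a) Langevin dynamics (LD) and sampling.* The standard route to ergodicity combines returns to a compact set with a lower bound on transition probabilities from that set [3]. For decreasing stepsizes, [4] and [5] prove convergence of weighted empirical measures, which yields visits to every ball but no explicit horizon. For diffusions, recurrence can be decided with radial test functions, following Khas'minskii [6] and Bhattacharya [7]. Our Lemma 2 uses a function of this classical kind.

*b) LD and optimization.* Zhang, Liang and Charikar [8] study hitting times of SGLD. The closest earlier work is that of Chen, Du and Tong [2], who prove ergodicity of SGLD by recurrence and reachability; [1] follows their framework. The proof of our Theorem 1 is their descent argument.

Chen, Sekhari and Sridharan [9] bound hitting times by a third-order Taylor expansion of a Lyapunov potential, as we do. Their potential comes from a Poincaré inequality, whereas ours is explicit. The idea in Lemma 3, of modifying the objective near saddles at the scale of the noise, is taken from Menz and Schlichting [10]. For fixed stepsizes, Galatolo and Chrétien [11] obtain limit laws for hitting times of shrinking balls by spectral methods.

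*c) Variance reduction and LD.* The gradient estimator is due to Johnson and Zhang [12]. Its Langevin version is studied in [13]–[15]. Chen, Lu and Xu [16] also work with the chain of epoch endpoints, which they compare with a delay equation.

*d) Contributions.*

- We prove ergodicity from a Taylor expansion over one epoch (Lemma 1) and one radial function (Lemma 2). The proof needs no sequence of return times, no Brownian path estimate and no lower bound on transition probabilities.
- We improve the horizon (Table I), allow targets in any sublevel set, and show that the new power of $\varepsilon$ is optimal.

| | Argument | Horizon in stepsize batches |
|---|---|---|
| [1] | recurrence, Brownian estimate, reachability, repeated trials | $\widetilde O(\varepsilon^{-d-2}/p)$, claimed |
| This work | one drift inequality | $O(\varepsilon^{1-d}\ln(2/p))$ |

*Table I. Ergodicity of SGLD-VR for fixed $d\ge3$ and $s\neq0$.*

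*e) Notation.* Throughout, $\varepsilon\in(0,\frac12]$ and $p\in(0,1)$. The constant $C$ may change from line to line. We write $M(u)$ for the supremum of the operator norms of the first three derivatives of $u$. We fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$.

## II. Algorithm and main results

**Algorithm 1 (SGLD-VR).** Fix $\eta_0,\rho_0,\nu>0$, a batch size $B_b$, an epoch length $B_e$ and a starting point $x_0$ (in [1], $x_0=0$). For $t\ge1$ let $\eta_t=\eta_0t^{-\nu}$ and $\rho_t=\rho_0t^{-\nu/2}$. In epoch $k=0,1,\dots$, set $y_k=x_{kB_e}$, and for $kB_e\le t<(k+1)B_e$ compute
$$\widetilde\nabla_t=\nabla f(y_k)+\frac1{B_b}\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(y_k)\big),\qquad x_{t+1}=x_t-\eta_t\widetilde\nabla_t+\rho_t\epsilon_t .$$
Here $I_t$ consists of $B_b$ uniform indices, $\epsilon_t\sim\mathcal N(0,I)$, and all draws are independent.

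Put $\theta=\rho_0^2/(2\eta_0)$, so that $\rho_t^2=2\theta\eta_t$. We measure time by the accumulated stepsize $\Gamma_t=\sum_{i<t}\eta_i$. **Unless stated otherwise, $\nu=1$.**

### A. Convergence to a first-order stationary point

**Assumption 1 (Lipschitz gradients).** Each $f_i$ is $C^1$, and for all $x,y$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2 .$$

**Assumption 2 (Nonnegativity).** $f\ge0$.

These imply that $\nabla f$ is $L$-Lipschitz and that $\|\nabla f\|^2\le2Lf$. Write $\Delta_f=f(x_0)-\inf f$.

**Theorem 1.** *Under Assumptions 1 and 2, let $\rho_0^2\le\eta_0\varepsilon^2/(12Ld)$, and let $\tau$ be the first $t$ with $\|\nabla f(x_t)\|\le\varepsilon$. Then $\mathbb E\,\Gamma_\tau\le C(1+\Delta_f/\varepsilon^2)$, where $C$ depends only on $L,\eta_0,B_e$.*

### B. Ergodicity

**Assumption 3 (Regularization).** There are $\mu_1,\mu_2>0$ and $\psi_1,\psi_2\ge0$ such that, for all $x$,
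$$\|\nabla f(x)\|^2\ge\mu_1f(x)-\psi_1,\qquad \|x\|^2\le\mu_2f(x)+\psi_2 .$$

Let $\Phi_d(\varepsilon)=\varepsilon^{2-d}$ for $d\ge3$, and $\Phi_d(\varepsilon)=\ln(1/\varepsilon)$ for $d\le2$.

**Theorem 2 (Ergodicity).** *Under Assumptions 1–3, let $f(s)\le F$, and let $\tau$ be the first $t$ with $\|x_t-s\|\le\varepsilon$. With probability at least $1-p$,*
$$\Gamma_\tau\le C\ln(2+f(x_0))+(Cd)^{d/2}\,\Phi_d(\varepsilon)\ln\frac2p. \tag{1}$$
*The constant $C$ depends only on $L,\mu_1,\mu_2,\psi_1,\psi_2,\eta_0,\rho_0,B_e$ and $F$.*

Since $\Gamma_t\to\infty$, this gives a finite deterministic horizon. The horizon in [1] is $\widetilde O(T_{\rm HB})$, where
$$T_{\rm HB}=\frac{1+\ln_+ f(x_0)+\frac1\varepsilon\Big(\frac{d\|s\|+\varepsilon}{c_*\varepsilon}\Big)^d}{\varepsilon p\mu_1B'},\qquad B'=\psi_1+2\eta_0L^3\frac{\mu_2f(x_0)+2\psi_2}{B_e}+2\theta Ld .$$
Here $c_*=(4/\sqrt{2\pi}-1)e^{-1/2}<1$, and we read the logarithm as its positive part.

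The stepsize batches of [1] have length $\delta=\varepsilon/(2B)$, for a constant $B$ satisfying $2\theta Ld\le B\le2B'$. They start at the first index $n_0$ with $\eta_{n_0}\le\delta$, and $n_{j+1}$ is the first $m>n_j$ with $\sum_{t=n_j}^m\eta_t\ge\delta$.

**Corollary 1 (The horizon of [1]).** *In Theorem 2, let $x_0=0$ and $\|s\|\ge s_0>0$. Then*
$$\Pr\big(\|x_t-s\|\le\varepsilon\text{ for some }t<n_T\big)\ge1-p$$
*for some $T\le C\,\varepsilon^{d+1}\Phi_d(\varepsilon)\,p\ln(2/p)\,T_{\rm HB}\le C\,T_{\rm HB}$. The constant may now depend on $s_0$, but not on $d$, $\varepsilon$ or $p$.*

The remaining target $s=0$ is visited at time $0$.

### C. Convergence to an $\varepsilon$-second-order stationary point

As in [1], $x$ is an $\varepsilon$-second-order stationary point ($\varepsilon$-SSP) if $\|\nabla f(x)\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\varepsilon^2$.

**Assumption 4 (Strict saddle).** There is $q>0$ such that all eigenvalues of $\nabla^2f(x)$ have modulus at least $q$ whenever $\|\nabla f(x)\|\le q$.

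This is the assumption of [1], read as applying to approximate stationary points.

**Assumption 5 (Lipschitz Hessian).** $f$ is $C^2$ and $\nabla^2f$ is $L_2$-Lipschitz.

**Theorem 3.** *Under Assumptions 1, 2, 4 and 5, let $\rho_0^2=\eta_0\varepsilon^2/(12Ld)$, and let $\tau$ be the first $t$ for which $x_t$ is an $\varepsilon$-SSP. For $\varepsilon\le\varepsilon_0$,*
$$\mathbb E\,\Gamma_\tau\le C\big(\Delta_f/\varepsilon^2+\ln(1/\varepsilon)\big),$$
*where $C$ and $\varepsilon_0>0$ depend only on $d,L,L_2,q,\eta_0,B_e$.*

### D. Necessity of the corrections

**Proposition 1.** *Let $f(x)=\frac12\|x-s\|^2$, $x_0=0$, $\varepsilon<\|s\|\le1$ and $\eta_0\le\frac12$. Let $\tau$ be as in Theorem 2.*

*(i) If $n=1$, then for every $\nu>0$ and every $N$,*
$$\Pr(\tau\le N)\le C(d,\eta_0,\rho_0)\,(1+\Gamma_N)\,\varepsilon^{d-2}.$$

*(ii) Let $n=1$, $\|s\|=1$, $\eta_0\le\frac18$ and $\nu\ge1$. If $\rho_0=O(\varepsilon)$ and $N=O(\varepsilon^{-2})$ as $\varepsilon\to0$, then $\Pr(\tau\le N)=O(e^{-c/\varepsilon})$ for some $c>0$.*

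*(iii) Let $d=s=\nu=B_b=1$, $n=B_e=2$ and $f_{1,2}=f\pm\frac14(x-1)^4$. Then $\Pr(\tau=\infty)>0$.*

Take $d\ge3$ in (i). If $\nu>1$, then $\Gamma_N$ is bounded, so the probability of ever reaching the ball tends to $0$ with $\varepsilon$. If $\nu=1$, success with probability $\frac12$ requires $\Gamma_N\gtrsim\varepsilon^{2-d}$, that is, $\exp(\Omega(\varepsilon^{2-d}))$ iterations. This forces the first two corrections and shows that the power of $\varepsilon$ in (1) is optimal. Part (iii) forces the third correction.

The dependence on $s_0$ is also needed. For $\|s\|=2\varepsilon$, the first $\widetilde O(T_{\rm HB})$ batches have total stepsize $\widetilde O(1/\varepsilon)$, which by (i) is too little when $d\ge4$. So is the dependence on $\rho_0$. For $f=\frac12\|x\|^2$ and $x_0=0$ the iterates are proportional to $\rho_0$, while with $\psi_1=1$ the printed horizon stays bounded as $\rho_0\to0$.

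Finally, $\|\nabla f(x)\|=\|x-s\|$ in Proposition 1. Part (ii) therefore refutes the iteration counts in [1, Theorems 1 and 3], even with a success probability of order $\varepsilon^{d-1}$.

## III. Proof sketch

Complete proofs are in the supplementary material. Let $S_k=\Gamma_{kB_e}$ and $h_k=S_{k+1}-S_k$. The sequence $h_k$ is nonincreasing, and for $k\ge1$,
$$h_k\le\eta_0/k,\qquad S_k=\eta_0\ln k+O(1). \tag{2}$$
Let $k_*$ be the first $k$ with $h_k\le\min\{1,1/(8L)\}$. Write $\mathbb E_k$ for expectation given the past at the start of epoch $k$, and put
$$\mathcal Lu=\theta\operatorname{tr}\nabla^2u-\langle\nabla f,\nabla u\rangle .$$

### A. Convergence to a first-order stationary point

Within an epoch, the estimator stays close to the full gradient at $y_k$. A whole epoch is therefore one Langevin step of size $h_k$, up to an error of order $h_k^{3/2}$.

**Lemma 1 (One epoch).** *Under Assumptions 1 and 2, there is $C_0$, depending only on $L,\eta_0,B_e$ and an upper bound for $\theta$, such that*
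$$\mathbb Ef(y_{k_*})\le C_0(f(x_0)+\theta d). \tag{3}$$
*Moreover, for $k\ge k_*$, $h=h_k$, $g=\|\nabla f(y_k)\|$ and any $u\in C^3$ with $M(u)<\infty$,*
$$\mathbb E_kf(y_{k+1})\le f(y_k)+h\big(6L\theta d-\tfrac12g^2\big), \tag{4}$$
$$\mathbb E_ku(y_{k+1})\le u(y_k)+h\,\mathcal Lu(y_k)+C_0M(u)(dh)^{3/2}(1+g^2). \tag{5}$$

Theorem 1 follows by summing (4).

### B. Ergodicity

By (4) and Assumption 3, $f$ decreases on average wherever it is large. We add a bounded function that supplies the decrease everywhere else outside the target. Put
$$\mu=\mu_1/8,\qquad b=6L\theta d+(1+\psi_1)/4+\mu .$$

**Lemma 2 (Radial function).** *In the setting of Theorem 2, there is a smooth $u$ such that*
$$\mathcal Lu(x)\le\mu f(x)-b\qquad\text{whenever }\|x-s\|\ge\varepsilon,$$
*with $0\le u\le(Cd)^{d/2}\Phi_d(\varepsilon)$ and $M(u)\le(Cd/\varepsilon)^{d+1}$.*

After a constant is added, $f+u$ contracts in expectation until the ball is hit. This gives Theorem 2.

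### C. Convergence to a second-order stationary point

When the noise is small, $f$ needs a correction only near saddles.

**Lemma 3 (Saddle function).** *In the setting of Theorem 3, let $\Sigma$ be the set of points with $\|\nabla f\|\le\varepsilon$ that are not $\varepsilon$-SSPs. There is a smooth $u$ with $|u|\le C\varepsilon^2$ and $M(u)\le C/\varepsilon$ such that $\mathcal Lu\le\frac18\|\nabla f\|^2$ everywhere and $\mathcal Lu\le-\varepsilon^2$ on $\Sigma$.*

## IV. Conclusion

Ergodicity of SGLD-VR follows from a single drift inequality for the objective plus a radial function. For $d\ge3$, an accumulated stepsize of order $\varepsilon^{2-d}$ suffices to reach a ball of radius $\varepsilon$, and it is necessary even for a quadratic. Polynomial iteration counts thus require stepsizes that decay more slowly than those of [1]; see Remark 1.

## References

[1] Z. Huang and S. Becker. Stochastic gradient Langevin dynamics with variance reduction. arXiv:2102.06759, 2021.

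[2] X. Chen, S. S. Du and X. T. Tong. On stationary-point hitting time and ergodicity of stochastic gradient Langevin dynamics. *JMLR* 21, 2020.

[3] J. C. Mattingly, A. M. Stuart and D. J. Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.* 101, 2002.

[4] D. Lamberton and G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli* 8, 2002.

[5] Y. W. Teh, A. H. Thiéry and S. J. Vollmer. Consistency and fluctuations for stochastic gradient Langevin dynamics. *JMLR* 17, 2016.

[6] R. Z. Khas'minskii. Ergodic properties of recurrent diffusion processes and stabilization of the solution to the Cauchy problem for parabolic equations. *Theory Probab. Appl.* 5, 1960.

[7] R. N. Bhattacharya. Criteria for recurrence and existence of invariant measures for multidimensional diffusions. *Ann. Probab.* 6, 1978.

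[8] Y. Zhang, P. Liang and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.

[9] A. Y. Chen, A. Sekhari and K. Sridharan. Langevin dynamics: a unified perspective on optimization via Lyapunov potentials. arXiv:2407.04264, 2024.

[10] G. Menz and A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. *Ann. Probab.* 42, 2014.

[11] S. Galatolo and S. Chrétien. Distribution of hitting times for dissipative random dynamical systems on $\mathbb R^d$, with application to stochastic gradient descent. arXiv:2609.30274, 2026.

[12] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[13] A. Dubey et al. Variance reduction in stochastic gradient Langevin dynamics. *NeurIPS*, 2016.

[14] P. Xu, J. Chen, D. Zou and Q. Gu. Global convergence of Langevin dynamics based algorithms for nonconvex optimization. *NeurIPS*, 2018.

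[15] Y. Kinoshita and T. Suzuki. Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. *NeurIPS*, 2022.

[16] P. Chen, J. Lu and L. Xu. Approximation to stochastic variance reduced gradient Langevin dynamics by stochastic delay differential equations. arXiv:2106.04357, 2021.

## Supplementary Material

### A. Proofs of the first-order property

**Proof of Lemma 1.** Fix any $k\ge0$, and write $y=y_k$ and $|X|=(\mathbb E_k\|X\|^2)^{1/2}$. Jensen's inequality and Assumption 1 give $|\widetilde\nabla_t-\nabla f(y)|\le L|x_t-y|$ within the epoch. Summing the updates, for $kB_e\le t\le(k+1)B_e$,
$$|x_t-y|\le hg+\sqrt{2\theta dh}+L\sum_{i=kB_e}^{t-1}\eta_i|x_i-y| .$$
The discrete Grönwall inequality gives $|x_t-y|\le m:=e^{Lh}(hg+\sqrt{2\theta dh})$. Hence, given the past,
$$y_{k+1}=y-h\nabla f(y)+\zeta+r,\qquad\zeta\sim\mathcal N(0,2\theta hI),\qquad|r|\le Lhm .$$

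Since $\nabla f$ is $L$-Lipschitz,
$$\begin{aligned}\mathbb E_kf(y_{k+1})&\le f(y)-hg^2+Lhgm+\tfrac L2m^2\\&\le f(y)-hg^2+\tfrac L2h^2g^2+2Le^{2Lh}(h^2g^2+2\theta dh).\end{aligned}$$
As $g^2\le2Lf(y)$ and $h\le h_0$, this is at most $C(f(y)+\theta d)$. Iterating $k_*$ times gives (3). If $Lh\le\frac18$, then $2e^{2Lh}\le3$ and $\frac72Lh\le\frac12$, which gives (4).

For (5), put $y'=y-h\nabla f(y)$ and $M=M(u)$. Taylor's formula and $\mathbb E\|\zeta\|^3\le3(2\theta dh)^{3/2}$ give
$$\begin{aligned}\mathbb E_ku(y_{k+1})&\le\mathbb E_ku(y'+\zeta)+MLhm,\\ \mathbb E_ku(y'+\zeta)&\le u(y')+\theta h\operatorname{tr}\nabla^2u(y')+M(2\theta dh)^{3/2},\\ u(y')+\theta h\operatorname{tr}\nabla^2u(y')&\le u(y)+h\mathcal Lu(y)+Mh^2\big(\tfrac12g^2+\theta dg\big).\end{aligned}$$
For $k\ge k_*$, each of the three errors is at most $CM(dh)^{3/2}(1+g^2)$. ∎

**Proof of Theorem 1.** Suppose that $W\ge0$, $a>0$, and $\mathbb E_kW(y_{k+1})\le W(y_k)-ah_k$ whenever $k\ge k_0$ and $y_k$ misses the target. Multiply by the indicator that $y_{k_0},\dots,y_k$ all miss it, take expectations and sum over $k$. This gives
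$$\mathbb E\,\Gamma_\tau\le S_{k_0}+\mathbb EW(y_{k_0})/a. \tag{6}$$
Subtract a constant so that $\inf f=0$. Since $6L\theta d\le\varepsilon^2/4$, inequality (4) allows $W=f$, $k_0=k_*$ and $a=\varepsilon^2/4$. Now apply (3). ∎

### B. Proofs of the ergodicity property

**Proof of Lemma 2.** Write $r=\|x-s\|$ and $G=\sqrt{2LF}$, so that $\|\nabla f(x)\|\le G+Lr$. Define
$$w(r)=r^{1-d}\exp\Big(-\frac{(G+1)r+Lr^2/2}{\theta}\Big),\qquad u(x)=A\int_0^{\|x-s\|}\chi(v/\varepsilon)\,w(v)\,dv,$$
where $A=b/w(R)$ and $R=\|s\|+\sqrt{\mu_2b/\mu+\psi_2}$. For $r\ge\varepsilon$,
$$\mathcal Lu\le A\Big[\theta\Big(w'+\frac{d-1}{r}w\Big)+(G+Lr)w\Big]=-Aw(r).$$
If $\mu f(x)\ge b$, the required inequality follows from $\mathcal Lu\le0$. Otherwise Assumption 3 gives $r\le R$. Since $w$ decreases, we then have $\mathcal Lu\le-b\le\mu f(x)-b$.

It remains to bound $u$ and its derivatives. We have $b\le Cd$ and $R\le C\sqrt d$, so $A\le(Cd)^{d/2}$. Also
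$$0\le u\le A\int_{\varepsilon/2}^\infty v^{1-d}e^{-v/\theta}\,dv\le CA\,2^d\,\Phi_d(\varepsilon).$$
The gradient $\nabla u=A\chi(r/\varepsilon)w(r)(x-s)/r$ vanishes for $r\le\varepsilon/2$. Differentiating it twice by the product rule gives $M(u)\le CAd^2(2/\varepsilon)^{d+1}$. Enlarging $C$ yields the stated bounds. ∎

**Proof of Theorem 2.** Take $u$ from Lemma 2, and put $H=\max\{1,\sup u\}$ and $V=H+f+u$. Then
$$H\le V\le2H(1+f).$$

*Step 1: waiting for small steps.* Let $k_0$ be the first $k\ge k_*$ such that
$$C_0M(u)d^{3/2}h_k^{1/2}\le\tfrac14\qquad\text{and}\qquad e^{-4\mu S_k}f(x_0)\le1 .$$
By (2), $S_{k_0}\le Cd\ln(Cd/\varepsilon)+C\ln(2+f(x_0))$.

For $k\ge k_*$, inequality (4) and Assumption 3 give
$$\mathbb Ef(y_{k+1})\le(1-4\mu h_k)\,\mathbb Ef(y_k)+2bh_k .$$
Here $4\mu h_k\le1$, because $\mu_1f-\psi_1\le2Lf$ with $f$ unbounded forces $\mu_1\le2L$. Iterating and using (3),
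$$\mathbb Ef(y_{k_0})\le e^{-4\mu(S_{k_0}-S_{k_*})}\,\mathbb Ef(y_{k_*})+\frac b{2\mu}\le Cd .$$

*Step 2: contraction.* Let $k\ge k_0$ and $\|y_k-s\|>\varepsilon$. Add (4) and (5), then use Assumption 3 and Lemma 2:
$$\frac{\mathbb E_kV(y_{k+1})-V(y_k)}{h_k}\le6L\theta d+\frac{1-g^2}4+\mathcal Lu(y_k)\le-\mu\big(1+f(y_k)\big)\le-\frac{\mu}{2H}V(y_k).$$
Let $\mathcal A_k$ be the event that $y_{k_0},\dots,y_k$ all miss the ball. Since $\mathcal A_{k+1}\subset\mathcal A_k$,
$$\mathbb E\big[V(y_{k+1})\mathbf 1_{\mathcal A_{k+1}}\big]\le e^{-\mu h_k/(2H)}\,\mathbb E\big[V(y_k)\mathbf 1_{\mathcal A_k}\big].$$
Iterate this, and use $V\ge H$ and $\mathbb EV(y_{k_0})\le CdH$:
$$\Pr(\Gamma_\tau>S_k)\le\Pr(\mathcal A_k)\le Cd\,\exp\Big(-\frac{\mu(S_k-S_{k_0})}{2H}\Big). \tag{7}$$
As $h_k\le1$, the right side is at most $p$ for some $k$ with
$$S_k\le S_{k_0}+1+\frac{2H}\mu\ln\frac{Cd}p .$$
Since $\Phi_d(\varepsilon)\ge\ln(1/\varepsilon)\ge\ln2$, this is bounded by the right side of (1) after enlarging $C$. ∎

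**Remark 1.** Inequality (7) uses only $h_k\downarrow0$ and $S_k\to\infty$, so it also holds for $0<\nu<1$, with constants depending on $\nu$. In that case $h_k\asymp k^{-\nu}$ and $S_k\asymp k^{1-\nu}$. For fixed $d$, the number of iterations is then polynomial in $1/\varepsilon$ and $\ln(2/p)$.

**Proof of Corollary 1.** Assumption 3 gives $\|s\|\le C$, so $f(0)\le C$ by smoothness, and $B'\le Cd$. Since the stepsizes do not increase, $\Gamma_{n_{j+1}}-\Gamma_{n_j}\ge\delta/2$.

Let $S$ be the right side of (1) and put $T=\lfloor2S/\delta\rfloor+1$. Then $\Gamma_\tau\le S$ implies $\tau<n_T$. Moreover,
$$T\le\frac{(Cd)^{d/2}\,\Phi_d(\varepsilon)\ln(2/p)}{\varepsilon},\qquad T_{\rm HB}\ge\frac{(ds_0)^d}{Cd\,\varepsilon^{d+2}p}.$$
The claim follows because $d\,(Cd)^{d/2}/(ds_0)^d$ is bounded in $d$. ∎

### C. Proofs of the second-order property

**Proof of Lemma 3.** Assume $\varepsilon\le q$, and let $Z$ be a maximal $(q/L_2)$-separated subset of $\Sigma$. For $z\in Z$ and $r=\|x-z\|\le q/L_2$, Assumptions 1, 4 and 5 give
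$$qr/2-\varepsilon\le\|\nabla f(x)\|\le\varepsilon+Lr. \tag{8}$$
By maximality and (8), every point of $\Sigma$ is within $4\varepsilon/q$ of $Z$.

At $z\in Z$, choose a unit eigenvector $e$ of the Hessian with eigenvalue $-\lambda\le-q$. Put $\xi=\varepsilon^{-1}\langle e,\,x-z-\nabla f(z)/\lambda\rangle$, so that
$$|\langle e,\nabla f(x)\rangle+\lambda\varepsilon\xi|\le L_2r^2/2 .$$
Let $\phi(\xi)=\sqrt{1+\xi^2}$. The function $\phi''/(24Ld)+q\xi\phi'$ is positive and tends to infinity with $|\xi|$, so it is at least $2/K$ for some $K>0$. For $R\ge\max\{1,4/q\}$, define
$$u_z(x)=-K\varepsilon^2\phi(\xi)\Big(1-\chi\Big(\frac r{2R\varepsilon}\Big)\Big).$$

For $r\le R\varepsilon$, using $\theta=\varepsilon^2/(24Ld)$ and $|\phi'|\le1$,
$$\mathcal Lu_z\le-K\varepsilon^2\Big(\frac{\phi''}{24Ld}+q\xi\phi'-\frac{L_2R^2\varepsilon}2\Big)\le-\varepsilon^2,$$
provided that $KL_2R^2\varepsilon\le2$.

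On the support of $u_z$ we have $\phi(\xi)\le4R$, and the first three derivatives of $\phi$ are bounded. Thus $\|\nabla^ju_z\|\le C_1\varepsilon^{2-j}$ for $j=1,2,3$, with $C_1$ independent of $R$ and $\varepsilon$. Suppose that $4R\varepsilon<q/L_2$. For $R\varepsilon\le r\le2R\varepsilon$, inequality (8) then gives
$$\mathcal Lu_z\le C_2R\varepsilon^2,\qquad\tfrac18\|\nabla f\|^2\ge q^2R^2\varepsilon^2/128,$$
with $C_2$ also independent of $R$ and $\varepsilon$.

Fix $R\ge128C_2/q^2$, and then choose $\varepsilon_0$ to meet the conditions on $\varepsilon$ above. The supports of the $u_z$ are disjoint and locally finite, so $u=\sum_{z\in Z}u_z$ has the required properties. ∎

**Proof of Theorem 3.** Normalize $\inf f=0$. Take $u$ from Lemma 3 and put $W=f+u+\sup|u|$. A point that is not an $\varepsilon$-SSP either lies in $\Sigma$ or has $g=\|\nabla f\|>\varepsilon$. In both cases,
$$\varepsilon^2/4-g^2/2+\mathcal Lu\le-(\varepsilon^2+g^2)/16 .$$
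Let $k_0$ be the first $k\ge k_*$ with $C_0M(u)d^{3/2}h_k^{1/2}\le\varepsilon^2/32$. By (4) and (5), inequality (6) applies with $a=\varepsilon^2/32$. By (2), $S_{k_0}\le C\ln(1/\varepsilon)$. By (3) and (4),
$$\mathbb EW(y_{k_0})\le C(\Delta_f+\varepsilon^2)+\varepsilon^2S_{k_0}/4 .$$
Substituting into (6) proves the theorem. ∎

### D. Proofs of the counterexamples

**Proof of Proposition 1.** For $n=1$ the update is
$$x_{t+1}-s=(1-\eta_t)(x_t-s)+\rho_t\epsilon_t .$$
So $x_t$ is Gaussian with covariance $v_tI$, where $v_0=0$ and $v_{t+1}=(1-\eta_t)^2v_t+2\theta\eta_t$. Since $1-2\eta_t\le(1-\eta_t)^2\le1-\eta_t$ and $v_1=\rho_0^2\le\theta$, induction gives $\rho_0^2\le v_t\le2\theta$ for $t\ge1$.

(i) Give the index $t$ weight $\eta_t$ for $1\le t<N$, and give $N$ weight $1$. Let $Y$ be the total weight of the indices with $\|x_t-s\|^2\le(2+4\theta d)\varepsilon^2$. The densities of the $x_t$ are uniformly bounded, so $\mathbb EY\le C(1+\Gamma_N)\varepsilon^d$.

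Condition on the past at $\tau$, where $1\le\tau\le N$. The indices $t\in[\tau,N]$ with $\Gamma_t-\Gamma_\tau\le\varepsilon^2$ have total weight at least $\varepsilon^2$. For each of them, the conditional mean of $\|x_t-s\|^2$ is at most $(1+2\theta d)\varepsilon^2$. By Markov's inequality, each counts toward $Y$ with probability at least $\frac12$. Hence $\mathbb EY\ge\frac12\varepsilon^2\Pr(\tau\le N)$, which proves (i).

(ii) For $t\le N$,
$$\|\mathbb Ex_t-s\|=\prod_{i<t}(1-\eta_i)\ge e^{-2\Gamma_N}\ge e^{-1/2}N^{-1/4}=\Omega(\sqrt\varepsilon),$$
while $v_t=O(\varepsilon^2)$. Apply the Gaussian tail bound and sum over $t\le N$.

(iii) Put $z_t=x_t-1$. For even $t$,
$$z_{t+1}=(1-\eta_t)z_t+\rho_t\epsilon_t,\qquad z_{t+2}=(1-\eta_{t+1})z_{t+1}\pm\eta_{t+1}(z_{t+1}^3-z_t^3)+\rho_{t+1}\epsilon_{t+1}.$$
Consider the event that $|z_1|\ge1$, $\eta_3|z_2|\ge8$, and $|\rho_t\epsilon_t|\le1$ for all $t\ge2$. It has positive probability, because the noises are independent Gaussians and $\sum_t\Pr(|\rho_t\epsilon_t|>1)<\infty$.

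On this event, suppose that $t\ge2$ is even and $\eta_{t+1}|z_t|\ge8$. Then $1\le|z_{t+1}|\le|z_t|$ and $|z_{t+1}-z_t|\ge7$, so
$$|z_{t+1}^3-z_t^3|\ge\tfrac34z_t^2\,|z_{t+1}-z_t|\ge z_t^2 .$$
It follows that $|z_{t+2}|\ge8|z_t|-|z_t|-1\ge2|z_t|$. Since $\eta_{t+3}\ge\eta_{t+1}/2$, the supposition holds again at $t+2$. Thus $|z_t|\ge1$ for all $t$, and $\tau=\infty$. ∎
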